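# The nonlinear May–Wigner transition without isotropy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the growth rate of the mean number of equilibria of $\dot x=-Ax+f(x)$ in $\mathbb R^N$, where $A$ is invertible and $f$ is a homogeneous Gaussian vector field with no further symmetry. The rate is given by a variational formula in the covariance of the Jacobian. It holds whenever the total coupling is bounded and the effective number of interaction partners diverges, however slowly. If the Jacobian of $f$ has comparable variances in all pairs of directions, the formula gives the mean up to a power of $N$, uniformly in $A$. If, in addition, $A$ has bounded condition number, the mean tends to one on one side of an explicit spectral threshold and grows exponentially on the other.

---

How much of the passage from one equilibrium to very many is due to symmetry? May [1] found that a large, randomly coupled linear system loses stability when the ratio $m$ of relaxation to interaction strength falls below one. Fyodorov and Khoruzhenko [2] replaced the linear coupling by a homogeneous *isotropic* Gaussian field. They showed that the mean number of equilibria tends to one for $m>1$, and that for $m<1$ it grows exponentially in $N$ at the rate
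$$\Sigma_{tot}(m)=\tfrac12(m^2-1)-\ln m. \tag{1}$$
Isotropy means that all species, and all linear combinations of species, interact in statistically the same way. It reduces the problem to an exactly solvable matrix ensemble, but it excludes any network structure.

For isotropic fields the count has since been resolved by instability index [3], its typical value has been computed by replicas [4], and unequal relaxation rates have been allowed [5]. Layered systems were studied in [6]. Ben Arous, Bourgade and McKenna [7] treated gradient flows with an anisotropic well, or with a fixed number of elastically coupled isotropic blocks. For matrices with *independent* entries and a sparse variance profile, Han and Song [8] recently developed a second-moment method based on permanents. The independent-entry case of Theorem 1 below is close to their work, and we claim no novelty for it.

In general the entries of the Jacobian are correlated, and the mean modulus of the determinant can be dominated by exponentially rare matrices. This already happens in [2] when the field has a gradient part. Neither the limiting spectrum nor the second moment then gives the answer. In this paper we treat arbitrary correlations compatible with homogeneity. To our knowledge the general formula is new even for fully connected systems.

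## Model

We consider
$$\dot x=-Ax+f(x),\qquad x\in\mathbb R^N. \tag{2}$$
Here $A$ is a deterministic invertible matrix, and $f$ is a zero-mean Gaussian field with $C^1$ realisations and a translation-invariant law. Let $\mathcal N_{tot}$ be the number of equilibria, and let $\langle\cdot\rangle$ denote the ensemble average. With $\partial f$ the Jacobian matrix of $f$, put
$$J=-A^{-1}\partial f(0),\qquad \mathcal S(V)=\langle JVJ^T\rangle,\qquad \mathcal S^*(U)=\langle J^TUJ\rangle .$$
The maps $\mathcal S$ and $\mathcal S^*$ act on symmetric matrices. Our control parameter is
$$m=\rho(\mathcal S)^{-1/2},$$
where $\rho$ is the spectral radius.

Let $q_+$ and $q_-$ be the maximum and minimum of $\langle(u^TJv)^2\rangle$ over unit vectors $u,v$. We call $J$ *$K$-flat* if $0<q_+\le Kq_-$, and we use the same term for other random matrices. Throughout, $K\ge1$.

The model of [2] is 3-flat for every ratio of gradient to solenoidal parts. It satisfies $\mathcal S(I)=\mathcal S^*(I)=m^{-2}I$, and our $m$ agrees with theirs up to a factor $1+O(1/N)$.

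## Results

Homogeneity alone gives (see Materials and Methods)
$$\langle\mathcal N_{tot}\rangle=\langle|\det(I+J)|\rangle . \tag{3}$$
Extend (1) by $\Sigma_{tot}(m)=0$ for $1\le m\le\infty$, and write $\sigma(s)=\Sigma_{tot}(s^{-1/2})$. Define
$$\Sigma(\mathcal S)=\frac1N\inf_{V>0}\operatorname{Tr}\sigma\big(V^{-1/2}\mathcal S(V)V^{-1/2}\big). \tag{4}$$
In words, one averages the isotropic exponent over the eigenvalues of $\langle JJ^T\rangle$ and minimises over all linear changes of coordinates. The quantities $\mathcal N_{tot}$, $m$ and $\Sigma(\mathcal S)$ are invariant under such changes.

**Theorem 1.** *Suppose that, for some $d\ge3$,*
$$\langle JJ^T\rangle\le KI,\qquad \sum_{i,j,k,l}\langle J_{ij}J_{kl}\rangle^2\le \frac Nd. \tag{5}$$
*Then, with $C$ depending only on $K$,*
$$\Big|\frac1N\ln\langle\mathcal N_{tot}\rangle-\Sigma(\mathcal S)\Big|\le C\,\frac{\ln\ln d}{\ln d}.$$

The parameter $d$ is an effective number of interaction partners, and no relation between $d$ and $N$ is required. Given the first condition in (5), the second holds with $d=1/(Kq_+)$. Some such condition is necessary. For example, if $J$ is diagonal with independent standard Gaussian entries, then $\Sigma(\mathcal S)=0$ while (3) is exponentially large.

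For fully connected systems the error is much smaller.

**Theorem 2.** *If $\partial f(0)$ is $K$-flat and $N\ge2$, then for every invertible $A$*
$$\big|\ln\langle\mathcal N_{tot}\rangle-N\Sigma(\mathcal S)\big|\le 4+6K^2\ln N .$$

The order $\ln N$ is optimal, since isotropic gradient flows have a prefactor of order $\sqrt N$ [2]. Replacing $(A,f)$ by $(I,A^{-1}f)$ shows that Theorem 2 also holds when $J$ is $K$-flat. In that case the transition is sharp.

**Theorem 3.** *Let $J$ be $K$-flat.*

*(i) If $m\ge m_0>1$ and $N\ge N_0(K,m_0)$, then $1\le\langle\mathcal N_{tot}\rangle\le1+e^{-\sqrt N}$.*

*(ii) If $m<1$, then $K^{-2}\Sigma_{tot}(m)\le\Sigma(\mathcal S)\le\Sigma_{tot}(m)$. Thus for fixed $K$ and $m<1$ the mean grows exponentially in $N$.*

The infimum (4) can often be simplified.

**Proposition 4.** *(a) One always has $N^{-1}\Sigma_{tot}(m)\le\Sigma(\mathcal S)\le\Sigma_{tot}(m)$.*

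*(b) If $\mathcal S(I)=m^{-2}I$ and $\mathcal S^*(P)=m^{-2}P$ with $0\le P\le I$, then $\Sigma(\mathcal S)\ge N^{-1}(\operatorname{Tr}P)\,\Sigma_{tot}(m)$. In particular, $\Sigma(\mathcal S)=\Sigma_{tot}(m)$ whenever $\mathcal S(I)=\mathcal S^*(I)=m^{-2}I$.*

*(c) If the law of $J$ is invariant under conjugation by diagonal sign matrices, then*
$$\Sigma(\mathcal S)=\frac1N\inf_{y_1,\dots,y_N>0}\ \sum_i\sigma\Big(y_i^{-1}\sum_j\langle J_{ij}^2\rangle\, y_j\Big).$$

As an example, let $A=\mu I$ and let each species belong to the same number of groups, all of size $d$. These could be the neighbourhoods in any regular graph. Let $f$ be a sum of independent copies of the $d$-dimensional field of [2], one acting within each group, scaled so that $m$ is fixed. Then (b) applies, and $q_+\le3/(m^2d)$. Hence $N^{-1}\ln\langle\mathcal N_{tot}\rangle\to\Sigma_{tot}(m)$ as $d\to\infty$, uniformly in $N$ and in the arrangement of the groups.

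The proofs rest on one consequence of homogeneity: in law, $J$ is a sum of independent Gaussian matrices of *rank one*. We extend $e^{N\Sigma}$ to a function $\Psi$ of a covariance map and a deterministic matrix $M$, and show that $\Psi$ nearly solves the heat equation in $M$. Two potentially large terms in this equation, $(\operatorname{Tr}GE)^2$ and $-\operatorname{Tr}GEGE$, cancel exactly when the direction $E$ has rank one.

Several ingredients come from earlier work. The functional behind (4) is a relative of Gurvits's capacity [9] and of the formulas for Fuglede–Kadison determinants of Mai and Speicher [10] and Kargin [11]. Its minimiser solves a matrix Dyson equation. Our treatment of the linearised equation builds on the symmetrisation in [12], and the role of $\rho(\mathcal S)$ for flat non-Hermitian matrices is known from [13]. Interpolation between a Gaussian matrix and its free counterpart is used in [14]. The lower bound uses an argument of Anari and Oveis Gharan [15].

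## Discussion

The exponent (1) is thus valid well beyond isotropic fields. By Proposition 4 it holds whenever incoming and outgoing interaction strengths are uniform and $d\to\infty$, and it is the largest value of (4) at a given $m$. In [2] the exponent turned out not to depend on the proportion of gradient forces. Part (c) extends this to systems with reflection symmetry: only the variances of the couplings enter (4), whatever the correlation between $J_{ij}$ and $J_{ji}$.

Our results concern the mean. By Markov's inequality they bound the typical number of equilibria from above, but [4] indicates that the typical number can be exponentially smaller. We also do not obtain the constant prefactor or the critical crossover, which are known in the isotropic case [2]. The error term in Theorem 1 is probably not optimal.

## Materials and Methods

We write $(E,F)=\operatorname{Tr}E^TF$, $|\cdot|$ for Euclidean and Hilbert–Schmidt norms, and $\|\cdot\|$ for operator norms. Scalars are identified with multiples of $I$. Positive constants $C,c$ depend only on $K$, and on $m_0$ in the proof of Theorem 3.

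**Kac–Rice formula and rank-one structure.** Let $F=-A^{-1}f$, and let $\mathcal N(y)$ count the solutions of $x+F(x)=y$. By homogeneity its law does not depend on $y$. For a probability density $\chi$, the area formula gives
$$\int\chi(y)\mathcal N(y)\,dy=\int\chi(x+F(x))\,|\det(I+\partial F(x))|\,dx .$$
Average, replace $(F(x),\partial F(x))$ by $(F(0),J)$, and integrate over $x$. This proves (3).

The spectral representation gives $\langle J_{ij}J_{kl}\rangle=\int p_jp_l\,\Gamma_{ik}(dp)$, where the measure $\Gamma$ takes real positive semidefinite values. The covariance therefore lies in the closed convex cone generated by the tensors $u_iv_ju_kv_l$. For unit $u,v$ these tensors form a compact set of trace one, so every element of the cone is a finite sum. Hence we may take
$$J=\sum_a g_aE_a,\qquad E_a=u_av_a^T\neq0,\qquad \mathcal S(V)=\sum_aE_aVE_a^T, \tag{6}$$
with finitely many independent standard Gaussians $g_a$. For any $M$, $\det(M+J)$ is affine in each $g_a$. In particular $\langle\det(M+J)\rangle=\det M$ and $\langle\mathcal N_{tot}\rangle\ge1$.

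The covariance operator $\mathcal C=\sum_a(E_a,\cdot)E_a$ satisfies
$$\|\mathcal C\|\le\|\mathcal S(I)\|,\qquad |\mathcal C|^2=|\mathcal S|^2=\sum_{a,b}(u_a\cdot u_b)^2(v_a\cdot v_b)^2\le q_+\operatorname{Tr}\mathcal S(I). \tag{7}$$
The first bound follows from $(u^TEv)^2\le|v|^2|E^Tu|^2$. The sum in (5) is $|\mathcal C|^2$.

The map $\mathcal S$ is unchanged if the $E_a$ are replaced by $F_a=\sum_bO_{ab}E_b$ with $O$ orthogonal. We call $\mathcal S_1(V)=\sum_{a\le D}F_aVF_a^T$ a *$D$-part* of $\mathcal S$. By Cauchy–Schwarz,
$$\operatorname{Tr}\mathcal S_1(I)=\sum_{a\le D}|F_a|^2\le\sqrt D\,|\mathcal C| . \tag{8}$$

**The variational problem.** In this subsection the matrices generating $\mathcal S$ may have any rank. For $0<\eta\le1$ and $X,V>0$ put
$$\mathcal A_M(X,V)=\ln\det X-\ln\det V+\operatorname{Tr}X^{-1}MVM^T-N,$$
$$\Phi_\eta(\mathcal S,M)=\min\{\mathcal A_M(X,V)+\eta\operatorname{Tr}V:\ V>0,\ X\ge\eta+\mathcal S(V)\},\qquad \Psi_\eta=e^{\Phi_\eta/2}.$$
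The minimum exists because the sublevel sets are compact. It decreases as $\eta\downarrow0$, and we denote the limits by $\Phi_0$ and $\Psi_0$.

**Lemma 5.** *(a) We have $\Phi_0(\mathcal S,I)=\inf_{X\ge\mathcal S(V)}\mathcal A_I(X,V)=2N\Sigma(\mathcal S)$, and*
$$\ln(\det M)^2\le\Phi_\eta(\mathcal S,M)\le N+N\ln\Big(1+\frac{|M|^2+\operatorname{Tr}\mathcal S(I)}N\Big). \tag{9}$$

*(b) The minimiser is unique, and $s\mapsto\Phi_\eta(\mathcal S_0+e^s\mathcal S_1,M)$ is convex for any two such maps $\mathcal S_0,\mathcal S_1$.*

*(c) At the minimiser there are matrices $U,Y>0$ and $G$ such that*
$$X=\eta+\mathcal S(V),\quad Y=\eta+\mathcal S^*(U),\quad \mathcal H:=\begin{pmatrix}X&M\\-M^T&Y\end{pmatrix}=\begin{pmatrix}U&-G^T\\G&V\end{pmatrix}^{-1}. \tag{10}$$
*Moreover, $\Phi_\eta=\ln\det\mathcal H-\operatorname{Tr}U\mathcal S(V)$ and $0\le\operatorname{Tr}U\mathcal S(V)\le N$. The derivative of $\Phi_\eta$ in $M$ along $E$ is $2\operatorname{Tr}GE$, and its derivative in $\mathcal S$ along $\mathcal S_1$ is $\operatorname{Tr}U\mathcal S_1(V)$.*

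*Proof.* (a) Write $\mathcal A_I=\sum_k(\ln z_k+z_k^{-1}-1)$, where the $z_k$ are the eigenvalues of $V^{-1/2}XV^{-1/2}$. By monotonicity of eigenvalues, its minimum over $X\ge W$ is $2\operatorname{Tr}\sigma(V^{-1/2}WV^{-1/2})$. Exchanging the infima over $V$ and $\eta$ gives the first claim. The lower bound in (9) follows from $\operatorname{Tr}Z-N\ge\ln\det Z$ for $Z\ge0$. For the upper bound take $V=I$ and $X=\eta+\mathcal S(I)+MM^T$.

(b) Two positive definite matrices are joined by a geodesic of the form $Pe^{t\Lambda}P^T$, with $\Lambda$ diagonal. Along such curves the log-determinants are linear and the traces are nonnegative combinations of exponentials. So $\mathcal A_M$ is convex, and $\operatorname{Tr}V$ is strictly convex unless $V$ is constant.

The midpoint $V\#V'$ is the largest symmetric $Z$ with $\left(\begin{smallmatrix}V&Z\\Z&V'\end{smallmatrix}\right)\ge0$ [16, Ch. 4]. If $(X,V)$ and $(X',V')$ are admissible for $s$ and $s'$, it follows that
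$$\begin{pmatrix}X&Z\\Z&X'\end{pmatrix}\ge0\quad\text{for}\quad Z=\eta+(\mathcal S_0+e^{(s+s')/2}\mathcal S_1)(V\#V').$$
Hence $(X\#X',V\#V')$ is admissible for $(s+s')/2$. This also holds for $\eta=0$. Convexity and the uniqueness of $V$ follow, and $X$ is then determined by (c).

(c) Write $X=\eta+\mathcal S(V)+Z$ with $Z\ge0$, and put $U=X^{-1}-X^{-1}MVM^TX^{-1}$. Optimality in $Z$ gives $U\ge0$ and $\operatorname{Tr}UZ=0$. Optimality in $V$ gives $V^{-1}=Y+M^TX^{-1}M$, where $Y=\eta+\mathcal S^*(U)>0$. By the Woodbury identity $U=(X+MY^{-1}M^T)^{-1}$, so $0<U\le X^{-1}$ and $Z=0$.

With $G=VM^TX^{-1}$, equation (10) and the formula for $\Phi_\eta$ follow by substitution, and $\operatorname{Tr}U\mathcal S(V)\le\operatorname{Tr}UX\le N$. The unique minimiser depends continuously on the data, so the derivatives may be computed at fixed $(V,Z)$. ∎

**Interpolation.** We now return to the rank-one family (6). The next two lemmas are proved in the Supporting Information.

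**Lemma 6.** *The function $\Phi_\eta(r\mathcal S,M)$ is smooth in $r>0$ and $M$. For fixed $\eta$ and $N$ its first two $M$-derivatives are bounded. Put*
$$\mathcal E(\mathcal S,M)=\Psi_\eta^{-1}\sum_a\partial^2_{E_a}\Psi_\eta-\operatorname{Tr}U\mathcal S(V).$$
*For $0<\delta\le\frac12$ and $D=\lfloor2N/\delta\rfloor$,*
$$-8\delta N-2\max\operatorname{Tr}U\mathcal S_1(V)\ \le\ \mathcal E\ \le\ 8\delta N+2\eta^{-2}\max\operatorname{Tr}\mathcal S_1(I), \tag{11}$$
*where the maxima are over $D$-parts of $\mathcal S$. If $AJ$ is $K$-flat, then $|\mathcal E|\le6K^2$.*

**Lemma 7.** *For all $M$ and $0<\kappa\le1$, we have $\langle|\det(M+\sqrt\kappa J)|\rangle\ge9^{-\kappa N}\Psi_0(\kappa^2\mathcal S,M)$.*

For $0\le t<r_0$ let
$$r=r_0-t,\qquad M_t=M+\sqrt t\,J,\qquad h(t)=\ln\langle\Psi_\eta(r\mathcal S,M_t)\rangle .$$
Let $\mathbb E_t$ be the normalised average with weight $\Psi_\eta(r\mathcal S,M_t)$. This weight grows polynomially, by (9). Gaussian integration by parts and Lemma 5(c) give
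$$h'(t)=\frac1{2r}\,\mathbb E_t\,\mathcal E(r\mathcal S,M_t), \tag{12}$$
where $r\mathcal S$ is generated by the matrices $\sqrt rE_a$. Lemma 5(c) also gives $0\le r\partial_r\Phi_\eta\le N$.

Fix $0<\kappa\le\frac12$ and $\Delta\ge0$. First take $r_0=1+\kappa$, and suppose that $\mathbb E_t\mathcal E\le\Delta$ for $t\le1$. Integrating (12) and using $|\det|\le\Psi_\eta$, we get
$$\ln\langle|\det(M+J)|\rangle\le\tfrac12\Phi_\eta(\mathcal S,M)+\kappa N+\Delta\ln(1/\kappa). \tag{13}$$

Next take $M=I$ and $r_0=1-\kappa+\kappa^2$, and suppose that $\mathbb E_t\mathcal E\ge-\Delta$ for $t\le1-\kappa$ and all $\eta$. Here $h(0)\ge N\Sigma(\mathcal S)-\kappa N$. Integrate (12) up to $t=1-\kappa$ and let $\eta\downarrow0$. In law, $I+J$ is $M_{1-\kappa}$ plus an independent copy of $\sqrt\kappa J$, so Lemma 7 gives
$$\ln\langle\mathcal N_{tot}\rangle\ge N\Sigma(\mathcal S)-4\kappa N-\Delta\ln(1/\kappa). \tag{14}$$

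**Proof of Theorem 2.** Use (13) and (14) with $M=I$, $\Delta=6K^2$ and $\kappa=1/N$, and let $\eta\downarrow0$. ∎

**Proof of Theorem 1.** Both $N^{-1}\ln\langle\mathcal N_{tot}\rangle$ and $\Sigma(\mathcal S)$ lie in $[0,C]$, the first by Hadamard's inequality. So we may assume that $d$ is large. Put $\delta=d^{-1/2}$ and $\kappa=1/\ln d$. By (8), every $D$-part satisfies
$$\operatorname{Tr}\mathcal S_1(I)\le2Nd^{-1/4}. \tag{15}$$

*Lower bound.* Write $\mathcal S=\mathcal S_0+\mathcal S_1$ and $\Phi=\Phi_\eta(r\mathcal S,M_t)$. We amplify $\mathcal S_1$ by the factor $d^{1/4}$. The convexity in Lemma 5(b), together with (9) and (15), gives
$$\tfrac14(\ln d)\,r\operatorname{Tr}U\mathcal S_1(V)\le\Phi_\eta(r\mathcal S_0+d^{1/4}r\mathcal S_1,M_t)-\Phi\le CN+|M_t|^2-\Phi. \tag{16}$$
The right side does not depend on the choice of $D$-part. We now bound its average.

Since $\langle\Psi_\eta\rangle\ge\langle\det M_t\rangle=1$, Jensen's inequality gives $\mathbb E_t\Phi\ge2h(t)\ge0$. Since $\|\mathcal C\|\le K$ and $\operatorname{Tr}\mathcal C\le KN$, we have $\ln\langle e^{|J|^2/4K}\rangle\le N/2$. The relative entropy of the weighted law is $\frac12\mathbb E_t\Phi-h(t)$. With $y=\mathbb E_t|J|^2/N$, the entropy inequality and (9) therefore give
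$$\frac y{4K}\le\frac12+\frac{\mathbb E_t\Phi}{2N}\le1+\frac12\ln(3+K+2y).$$
Thus $y\le C$. By (11) and (16), $\mathbb E_t\mathcal E\ge-CN/\ln d$ uniformly in $\eta$, and (14) gives the lower bound.

*Upper bound.* Take any $X,V>0$ with $X\ge\mathcal S(V)$. Rescaling by these matrices could destroy (15), so we first move a little along the geodesic towards the admissible pair $(KI,I)$. Put
$$\theta=\frac{24\ln\ln d}{\ln d},\qquad X'=K^\theta X^{1-\theta},\qquad V'=V^{1-\theta}.$$
By the proof of Lemma 5(b), $X'\ge\mathcal S(V')$ and $\mathcal A_I(X',V')\le\mathcal A_I(X,V)+\theta N\ln K$.

Let $M'=X'^{-1/2}V'^{1/2}$ and $J'=X'^{-1/2}JV'^{1/2}$. The matrix $J'$ is again of the form (6), and its map satisfies $\mathcal S'(I)\le I$. Take $\eta=\kappa$. The trial pair $((1+\eta)I,I)$ gives
$$\Phi_\eta(\mathcal S',M')-\ln(\det M')^2\le\mathcal A_I(X',V')+2\eta N .$$

The operator $\Omega E=X^{-1}EV$ is positive definite on matrices. For $\ell=d^{1/8}$,
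$$|X'^{-1/2}EV'^{1/2}|^2\le(E,\Omega^{1-\theta}E)\le\ell|E|^2+\ell^{-\theta}(E,\Omega E).$$
Also $\sum_a(E_a,\Omega E_a)=\operatorname{Tr}X^{-1}\mathcal S(V)\le N$. By (15), every $D$-part of $\mathcal S'$ therefore satisfies
$$\operatorname{Tr}\mathcal S_1'(I)\le3Nd^{-\theta/8}=3N\kappa^3 .$$
So (11) allows $\Delta=C\kappa N$ in (13), applied to $M'+J'$. Since $\det(M'+J')=\det M'\det(I+J)$, we obtain
$$\ln\langle\mathcal N_{tot}\rangle\le\tfrac12\mathcal A_I(X,V)+CN\frac{\ln\ln d}{\ln d}.$$
Take the infimum over $X$ and $V$. ∎

**Proof of Proposition 4.** (a) We have $\rho(\mathcal S)=\inf\{s:\mathcal S(V)\le sV\text{ for some }V>0\}$. Indeed, for $s>\rho$ one can take $V=\sum_{k\ge0}s^{-k}\mathcal S^k(I)$, and conversely $\mathcal S(V)\le sV$ implies $\|\mathcal S^k\|=O(s^k)$. Both bounds follow because $\sigma$ is nonnegative, continuous and nondecreasing.

(b) We may assume $m<1$ and $P\ne0$. Let $W=\mathcal S(V)$. Let $s_k$ and $p_k$ be the eigenvalues of $V^{-1/2}WV^{-1/2}$ and of $P$, in decreasing order. The operator Jensen inequality for the unital map $m^2\mathcal S$ gives $\ln(m^2W)\ge m^2\mathcal S(\ln V)$. Hence
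$$(\operatorname{Tr}P)\ln m^{-2}\le\operatorname{Tr}P(\ln W-\ln V)\le\sum_kp_k\ln s_k .$$
For the second inequality, note that $W\le s_1V$ implies $\ln W-\ln V\le\ln s_1$. Applied to exterior powers, this bounds the sum of the $j$ largest eigenvalues of $\ln W-\ln V$ by $\sum_{k\le j}\ln s_k$, and summation by parts completes the step. Since $t\mapsto\sigma(e^t)$ is convex and nondecreasing,
$$\sum_k\sigma(s_k)\ge\sum_kp_k\sigma(s_k)\ge(\operatorname{Tr}P)\,\sigma(m^{-2}).$$

(c) The unique minimiser $V$ for $\Phi_\eta(\mathcal S,I)$ commutes with all diagonal sign matrices, and so does $\mathcal S(V)$. Both are therefore diagonal. Let $\eta\downarrow0$. ∎

**Proof of Theorem 3.** For $V\ge0$ we have $q_-\operatorname{Tr}V\le\mathcal S(V)\le q_+\operatorname{Tr}V$, and likewise for $\mathcal S^*$. So the Perron–Frobenius eigenvectors $V_0$ of $\mathcal S$ and $U_0$ of $\mathcal S^*$ have condition numbers at most $K$. Replace $J$ by $V_0^{-1/2}JV_0^{1/2}$. It is now $K^3$-flat, with $\mathcal S(I)=m^{-2}I$. Part (ii) follows from Proposition 4, with $P$ proportional to $V_0^{1/2}U_0V_0^{1/2}$.

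For (i), note that now $q_+\le C/N$. We switch on the noise gradually. With independent Brownian motions $b_a$, redefine
$$M_t=I+\sum_ab_a(t)E_a,\qquad G=M_t^{-1},\qquad Q=GG^T,\qquad W=\mathcal S(Q),$$
$$Z_t=W_t-W_0-\int_0^t\mathcal S(GWG^T)\,ds .$$
Let $p=100$. Let $T$ be the first time at which $\operatorname{Tr}Q^p=N^2$, or $|Z|=N^{0.4}$, or $t=1$. Up to time $T$ we have $\|G\|\le N^{0.01}$, and $\det M_t$ is a positive martingale.

Let $\mathbb P^*$ be the law with density $\det M_T$. Under it, $db_a^*=db_a-(\operatorname{Tr}GE_a)\,dt$ defines Brownian motions up to $T$. Since $E_aGE_a=(\operatorname{Tr}GE_a)E_a$, Itô's formula gives $dG=-\sum_aGE_aG\,db_a^*$. With $\Delta_a=GE_aQ+QE_a^TG^T$, it follows that
$$dQ=GWG^Tdt-\sum_a\Delta_a\,db_a^*,\qquad dZ=-\sum_a\mathcal S(\Delta_a)\,db_a^* .$$

*Step 1: a bound on $W$.* Let $w_t=m_0^{-1}/(1-m_0^{-1/2}t)$. Then $w_0>m^{-2}$, $w'-w^2\ge c$ and $(1-t)w_t\le m_0^{-1}$. Define $\tilde Z$ by $\tilde Z_t=Z_t+\int_0^tw_s\tilde Z_s\,ds$. Up to $T$ we have $|\tilde Z|\le CN^{0.4}$, so its positive part $\tilde Z^+$ satisfies
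$$\mathcal S(G\tilde Z^+G^T)\le q_+\|G\|^2\sqrt N\,|\tilde Z|\le CN^{-0.08}. \tag{17}$$
The matrix $\Theta=w+\tilde Z-W$ is continuously differentiable, and $\Theta_0>0$. As long as $\Theta\ge0$, for large $N$,
$$\Theta'=w'+w\tilde Z-\mathcal S(GWG^T)\ge w'-w^2+w\Theta-CN^{-0.08}>0 .$$
Hence $W\le w+\tilde Z$ up to $T$. In particular $\operatorname{Tr}W\le CN$, and flatness gives $\|W\|\le q_+\operatorname{Tr}Q\le C$.

*Step 2: early stopping is rare.* By (7),
$$\sum_a|\mathcal S(\Delta_a)|^2\le4\|G\|^6\,\|\mathcal C\|\,|\mathcal S|^2\le CN^{0.06}.$$
So both the drift and the rate of quadratic variation of $(1+|Z|^2)^{1/2}$ are at most $CN^{0.06}$.

The drift of $\operatorname{Tr}Q^p$ is
$$p\operatorname{Tr}Q^{p-1}GWG^T+\frac p2\sum_{i+j=p-2}\sum_a|Q^{i/2}\Delta_aQ^{j/2}|^2 .$$
This is at most $C\operatorname{Tr}Q^p$, because
$$\sum_a|Q^{i/2}GE_aQ^{1+j/2}|^2\le q_+\operatorname{Tr}Q^{i+1}\operatorname{Tr}Q^{j+2}\le q_+\operatorname{Tr}Q\operatorname{Tr}Q^p .$$
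The martingale part is $-2p\sum_a\operatorname{Tr}(Q^pGE_a)\,db_a^*$. The variance of $\operatorname{Tr}(BJ)$ is at most $q_+$ times the squared trace norm of $B$. Hence $\ln\operatorname{Tr}Q^p$ starts at $\ln N$, has drift at most $C$, and has quadratic variation at most $CN^{-0.98}$.

The exponential martingale inequality, applied to these two processes, gives $\mathbb P^*(T<1)\le2e^{-cN^{0.74}}$ for large $N$.

*Step 3: growth after stopping.* On $\{T<1\}$, conditionally on the past, $\det M_1/\det M_T$ has the law of $\det(I+\sqrt{1-T}\,GJ)$. Put $V=G(I+\tilde Z^+)G^T$, evaluated at time $T$. By Step 1 and (17),
$$(1-T)\mathcal S(V)\le m_0^{-1}+\tilde Z^++CN^{-0.08}\le I+\tilde Z^+ .$$
Thus $(1-T)G\mathcal S(V)G^T\le V$, and the exponent (4) of the remaining problem is zero. Theorem 2, with $A=M_T$, bounds the conditional mean of $|\det M_1|$ by $N^C\det M_T$. Therefore, for large $N$,
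$$\langle\mathcal N_{tot}\rangle\le1+N^C\,\mathbb P^*(T<1)\le1+e^{-\sqrt N}.\qquad∎$$

## Supporting Information

### The second variation: proof of Lemma 6

*Normalisation.* At the point considered, use a singular value decomposition to choose $L,R$ with
$$L^TL=U,\qquad RR^T=V,\qquad R^{-1}GL^{-1}=B=\operatorname{diag}(\beta_k),\quad\beta_k\ge0 .$$
Replace $\mathcal H$ by $\operatorname{diag}(L,R^T)\,\mathcal H\operatorname{diag}(L^T,R)$. Accordingly replace $E,u_a,v_a$ by $LER,Lu_a,R^Tv_a$, keeping the same letters. Now $U=V=I$, $G=B$ and $X=Y=\Pi:=(1+B^2)^{-1}$. The new $|E|^2$ is the old $\operatorname{Tr}UEVE^T$. Since $\eta>0$, there is $0<\vartheta<1$ with
$$\sum_a|v_a|^2u_au_a^T\le\vartheta\Pi,\qquad\sum_a|u_a|^2v_av_a^T\le\vartheta\Pi . \tag{18}$$

*Linearisation.* On pairs of symmetric matrices define the self-adjoint operators
$$\mathbf P(x,y)=(\mathcal S(y),\mathcal S^*(x)),\qquad\mathbf L(x,y)=(x-ByB,\ y-BxB).$$
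Vary $M$ along $E$, and put $\omega=(\dot U,\dot V)$, $z=(\dot X,\dot Y)$ and $\gamma=(EB+BE^T,\ BE+E^TB)$. Linearising (10) gives
$$z=\mathbf P\omega,\qquad\omega=-\mathbf Lz-\gamma,\qquad\dot G=E^T-BEB-B\dot X-\dot YB .$$
We show below that $1+\mathbf{PL}$ is invertible. The implicit function theorem then gives smoothness, and $z=-\mathbf T(\mathbf P)\gamma$ with $\mathbf T(\mathbf P)=(1+\mathbf{PL})^{-1}\mathbf P$. Consequently
$$\tfrac12\partial_E^2\Phi_\eta=|E|^2-\operatorname{Tr}BEBE+\mathcal R(E),\qquad\mathcal R(E)=\tfrac12(\gamma,\mathbf T(\mathbf P)\gamma). \tag{19}$$
To obtain $\Psi_\eta^{-1}\partial^2_E\Psi_\eta$ one adds $(\operatorname{Tr}BE)^2$, which cancels the middle term when $E$ has rank one. Since $\sum_a|E_a|^2=\operatorname{Tr}U\mathcal S(V)$,
$$\mathcal E=\sum_a\mathcal R(E_a).$$

*Diagonal operators.* In the coordinates $(x_{kl}\pm y_{kl})/\sqrt2$, the operator $\mathbf L$ multiplies by $1\mp\beta_k\beta_l$, and
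$$\gamma_{kl}^\pm=(\beta_l\pm\beta_k)(E_{kl}\pm E_{lk})/\sqrt2 . \tag{20}$$
Let $\mathbf H$ and $\mathbf G$ multiply the $(k,l)$ entries by the harmonic and geometric means of $\Pi_{kk}$ and $\Pi_{ll}$:
$$h_{kl}^{-1}=1+\tfrac12(\beta_k^2+\beta_l^2),\qquad g_{kl}^{-2}=(1+\beta_k^2)(1+\beta_l^2).$$
Then $\pm\mathbf L\le\mathbf G^{-1}\le\mathbf H^{-1}$. So $1+\mathbf{PL}$ is invertible on the convex set $-\mathbf G<\mathbf P<\mathbf G$. On this set
$$\mathbf T(\mathbf P)-\mathbf T(\mathbf P')=(1+\mathbf{PL})^{-1}(\mathbf P-\mathbf P')(1+\mathbf{LP}')^{-1}.$$
Thus $\mathbf T$ preserves the rank of differences. Differentiating along segments shows that it is also monotone.

*Bounds on $\mathbf P$.* The following estimate is a form of the inequality between quantum Fisher information and averaged variance [17]. For symmetric $x$ put $\tilde x_{kl}=h_{kl}x_{kl}$, so that $u^Txu=u^T\tilde x\Pi^{-1}u$. By Cauchy–Schwarz and (18),
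$$\sum_a\frac{|v_a|^2}{|u_a|^2}(u_a^Txu_a)^2\le\sum_a|v_a|^2|\tilde x\Pi^{-1}u_a|^2\le\vartheta\operatorname{Tr}\tilde x\Pi^{-1}\tilde x=\vartheta\sum_{k,l}h_{kl}x_{kl}^2 .$$
The same holds with $u_a$ and $v_a$ exchanged. The quadratic form of $\mathbf P$ is $2\sum_a(u_a^Txu_a)(v_a^Tyv_a)$, so
$$-\vartheta\mathbf H\le\mathbf P\le\vartheta\mathbf H .$$
This proves the invertibility used above.

Next, $\sum_{k,l}u_k^2u_l^2/h_{kl}=|u|^2\,u^T\Pi^{-1}u$. Summing over $a$, the trace norm of $\mathbf H^{-1/2}\mathbf P\mathbf H^{-1/2}$ is at most
$$\sum_a\big(|v_a|^2u_a^T\Pi^{-1}u_a+|u_a|^2v_a^T\Pi^{-1}v_a\big)\le2N. \tag{21}$$

*Bounds on $\mathcal R$.* By monotonicity, $\mathbf T(-\vartheta\mathbf H)\le\mathbf T(\mathbf P)\le\mathbf T(\vartheta\mathbf H)$. The operators $\mathbf H^{-1}-\mathbf L$ and $\mathbf H^{-1}+\mathbf L$ multiply by $\frac12(\beta_k\pm\beta_l)^2$ and $2+\frac12(\beta_k\mp\beta_l)^2$ respectively. The first of these can vanish, but it is cancelled by the factor in (20). For the second,
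$$\frac{(\beta_k\pm\beta_l)^2}{2+\frac12(\beta_k\mp\beta_l)^2}\le2+2\beta_k\beta_l\le\frac2{g_{kl}} .$$
With $|E|_\dagger^2=\sum_{k,l}E_{kl}^2/g_{kl}\ge|E|^2$, we obtain
$$-2|E|^2\le\mathcal R(E)\le2|E|_\dagger^2 . \tag{22}$$
Also $|E|_\dagger^2\le\operatorname{Tr}X^{-1}EY^{-1}E^T$. This trace is unchanged by the normalisation, so it is at most $\eta^{-2}$ times the original squared norm of $E$. In the original coordinates $\|\mathcal H^{-1}\|\le\eta^{-1}$ as well. The derivative bounds now follow from (19).

By (21), there is $\mathbf P_1$ with $\pm\mathbf P_1\le\delta\mathbf H$ and $\operatorname{rank}(\mathbf P-\mathbf P_1)\le D$. Then $\pm\mathbf T(\mathbf P_1)\le2\delta\mathbf H$. Since $h_{kl}(\beta_k\pm\beta_l)^2\le4$, the form $\mathcal R$ differs by rank at most $D$ from a form bounded in modulus by $8\delta|E|^2$.

Thus $\mathcal R+8\delta|\cdot|^2$ has at most $D$ negative eigenvalues, and $\mathcal R-8\delta|\cdot|^2$ has at most $D$ positive ones. Their sizes are bounded by (22). For any Euclidean norm on matrices, the sum of the $D$ largest eigenvalues of the Gram matrix of the $E_a$ equals the maximum over $O$ of the sum of the squared norms of $F_1,\dots,F_D$. Use the new norm for the lower bound and the original norm for the upper bound. As $\sum_a|E_a|^2\le N$, this gives (11).

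*The flat case.* Let $\mathbf F=\mathbf G^{-1/2}\mathbf P\mathbf G^{-1/2}$, so that $\|\mathbf F\|\le1$. Let $s_1\ge s_2\ge\dots$ be its singular values.

If $s_j\le\frac12$, repeat the rank argument with $\mathbf G$ in place of $\mathbf H$, using $g_{kl}(\beta_k\pm\beta_l)^2\le g_{kl}^{-1}$. It shows that $\mathcal R$ differs by rank less than $j$ from a form bounded by $2s_j|E|_\dagger^2$. If $s_j>\frac12$, use (22). In both cases the $j$th singular value of $\mathcal R$ relative to $|\cdot|_\dagger$ is at most $4s_j$.

Put $\hat u_a=\Pi^{-1/4}u_a$, $\hat v_a=\Pi^{-1/4}v_a$ and $\Xi=\sum_{a,b}(\hat u_a\cdot\hat u_b)^2(\hat v_a\cdot\hat v_b)^2$. Then $|\mathbf F|^2=2\Xi$, and the covariance operator relative to $|\cdot|_\dagger$ has squared Hilbert–Schmidt norm $\Xi$. By Cauchy–Schwarz, $|\mathcal E|\le4\sqrt2\,\Xi$.

It remains to show that $\Xi\le K^2$. Write the flat matrix as $AJ=\sum_ag_au_a'v_a'^T$, with extreme variances $q'_\pm$. Then $\hat u_a=\hat Lu'_a$ and $\hat v_a=\hat Rv'_a$ for some invertible $\hat L,\hat R$. Put
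$$\hat U=\hat L^T\hat L,\qquad\hat V=\hat R^T\hat R,\qquad n=|\hat U||\hat V|,\qquad\Upsilon=\sum_a|\hat Uu_a'|^2|\hat Vv_a'|^2 .$$
Flatness gives $\Xi\le q_+'\Upsilon$ and $q_-'n^2\le\Upsilon\le q'_+n^2$. Testing $\|\mathbf F\|\le1$ on $(\hat L\hat L^T,0)$ and $(0,\hat R\hat R^T)$ gives $\Upsilon\le n$. Hence $n\le1/q'_-$ and $\Xi\le(q_+'n)^2\le K^2$. ∎

### The last increment of noise: proof of Lemma 7

We first show that
$$\langle\det(M+J)^2\rangle\ge\Psi_0(\mathcal S,M)^2, \tag{23}$$
following the method of [15]. Consider
$$p(x,y)=\det\begin{pmatrix}\eta+\sum_ax_au_au_a^T&M\\-M^T&\eta+\sum_ay_av_av_a^T\end{pmatrix}.$$
This polynomial is affine in each variable. Its coefficients are nonnegative, since up to the factor $p(0,0)>0$ they are principal minors of a matrix with positive semidefinite symmetric part.

A polynomial is *stable* if it has no zero with all variables in the open upper half-plane. We use the following facts [15, §2.1]:

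- The polynomial $\det(B+\sum_iz_iB_i)$ is stable if $B$ is real symmetric and all $B_i\ge0$.
- Stability is preserved by real specialisation and by the operators $1-\partial_{z_i}\partial_{z_j}$. (The zero polynomial counts as stable.)
- A real stable polynomial $c_0+c_1z_1+c_2z_2+c_3z_1z_2$ satisfies $c_1c_2\ge c_0c_3$.

Changing the sign of the second block row shows that $p(x,-y)$ is stable.

If $g_aE_a$ is added to $M$, the determinant becomes an affine function of $(x_a,y_a,g_a)$ plus a multiple of $x_ay_a+g_a^2$. Hence
$$\big\langle\det\big(\eta^2+(M+J)^T(M+J)\big)\big\rangle=\prod_a(1+\partial_{x_a}\partial_{y_a})\,p\,\Big|_{x=y=0}. \tag{24}$$

Take $U,V$ from (10). At the point $x_a=v_a^TVv_a$, $y_a=u_a^TUu_a$ we have $p=\det\mathcal H$. There, both $x_a\partial_{x_a}\ln p$ and $y_a\partial_{y_a}\ln p$ equal
$$w_a=(u_a^TUu_a)(v_a^TVv_a)\in(0,1).$$
Since $\ln p$ is convex in the logarithms of the variables, for all positive $x,y$
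$$p(x,y)\ge\det\mathcal H\,\prod_a(x_ay_a/w_a)^{w_a}. \tag{25}$$

Fix all variables except one pair at positive values, and write $p=c_0+c_1x+c_2y+c_3xy$. Stability of $p(x,-y)$ gives $c_1c_2\le c_0c_3$. The infimum of $p$ on the curve $xy=s^2$ is therefore at most
$$(\sqrt{c_0}+s\sqrt{c_3})^2\le(c_0+c_3)(1+s^2).$$
Choosing $s^2=w/(1-w)$ gives
$$c_0+c_3\ge w^w(1-w)^{1-w}\inf_{x,y>0}\frac p{(xy)^w}.$$
As a polynomial in the remaining variables, $c_0+c_3$ has the same positivity and stability properties as $p$. We can therefore eliminate the pairs one at a time. By (25), the quantity (24) is at least
$$\det\mathcal H\prod_a(1-w_a)^{1-w_a}\ge\det\mathcal H\;e^{-\sum_aw_a}=e^{\Phi_\eta}.$$
Letting $\eta\downarrow0$ proves (23).

Finally, let $P(g)=\det(M+\sqrt\kappa J)$. It has degree at most $N$ and is affine in each $g_a$. The Ornstein–Uhlenbeck operator therefore acts on it by $T_\varrho P(g)=P(\varrho g)$. Gaussian hypercontractivity [18, Ch. 5] gives
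$$\|T_{\sqrt\kappa}P\|_{L^2}\le\|P\|_{L^{1+\kappa}},\qquad\|P\|_{L^4}\le3^{N/2}\|P\|_{L^2}.$$
By Hölder's inequality, the second bound implies $\|P\|_{L^2}\le3^N\|P\|_{L^1}$, and then $\|P\|_{L^{1+\kappa}}\le9^{\kappa N}\|P\|_{L^1}$. Thus
$$\langle|P|\rangle\ge9^{-\kappa N}\langle\det(M+\kappa J)^2\rangle^{1/2},$$
and (23), applied to $\kappa J$, completes the proof. ∎
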